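\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fair Division with Weakly Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weakly submodular (or proportionally submodular) functions of Borodin, L\^e and Ye include all monotone submodular functions, as well as supermodular functions such as the sum of pairwise distances in a metric space. We prove two guarantees for dividing indivisible items among $n$ equally entitled agents with monotone weakly submodular valuations. First, every agent can simultaneously be given a constant fraction of her maximin share. Second, the Nash social welfare can be approximated within a constant factor. Both algorithms run in polynomial time and use only value queries. They are deterministic, except that the second is randomized when the number of items is strictly between $n$ and $2n$. The constants are very large.

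Both results hold more generally for monotone $\gamma$-meta-submodular valuations, for every fixed $\gamma$. For valuations of bounded supermodular degree and for MPH-2 valuations, the first guarantee is false and the second would imply $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

{\bf keywords:} weakly submodular functions, max-sum dispersion, maximin share, Nash social welfare, local search

\section{Introduction}

Borodin, L\^e and Ye \cite{BLY} introduced weakly submodular functions in order to admit complementarity while keeping the algorithmic benefits of submodularity. Their class is closed under addition. It contains the monotone submodular functions, which can measure the quality of a set, and the max-sum dispersion function, which measures its diversity. They gave constant factor algorithms for choosing one valuable set under a cardinality or matroid constraint, and these were improved and generalized in \cite{SY,GSS}. They also considered weakly submodular functions as valuations of agents who compete for items, and compared them with two established models of limited complementarity, the supermodular degree \cite{FI} and the MPH hierarchy \cite{MPH}.

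Fair division is a demanding test for such a model, because no agent can be sacrificed for the sake of the others. Its two main quantitative benchmarks are the maximin share of Budish \cite{Budish} and the Nash social welfare, which is the geometric mean of the agents' values. For submodular valuations both can be approximated within constant factors \cite{BK,Ghodsi,LV,GHLVV}. For bounded supermodular degree and for MPH-2, both guarantees fail completely, as we recall in Section~\ref{sec:related}.

We show that weak submodularity passes this test. Suppose that $n$ equally entitled agents have monotone weakly submodular valuations over $m$ items, given by value oracles.
\begin{itemize}
\item A deterministic polynomial time algorithm gives every agent a constant fraction of her maximin share (Theorem~\ref{thm:mms}).
\item A polynomial time algorithm approximates the Nash social welfare within a constant factor (Theorem~\ref{thm:nsw}). It is randomized if $n<m<2n$ and deterministic otherwise.
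\end{itemize}
To our knowledge, neither statement was known even when each valuation is the dispersion function of a metric. We prove both for the larger class of monotone $\gamma$-meta-submodular functions of Ghadiri, Santiago and Shepherd \cite{GSS}, with a loss of $2^{O(\gamma^2)}$. The constants do not depend on $n$ or $m$, but they are far too large to be of practical use.

The algorithms for submodular valuations first deal with the items that are valuable on their own. Under dispersion no item has any value on its own. An item may need one suitable partner, or it may need many companions, and these may be wanted by other agents. Our main idea is to let an agent reserve only one item, which is valuable together with \emph{most} possible companions, and to supply the companions at the very end. A matching lemma shows that this can be done even when there are exactly two items per agent. With fewer items than that, we must also decide which agents receive pairs, and we use a determinant to do so.

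Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:props} proves the properties of the class that we need, including the matching lemma, and Section~\ref{sec:related} discusses related work. Sections~\ref{sec:mms} and~\ref{sec:nsw} treat maximin shares and Nash social welfare, respectively. Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

Let $U$ be a set of $m$ items. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. We also write $f(B\mid S)=f(S\cup B)-f(S)$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. A non-negative function with $f(\emptyset)=0$ is \emph{weakly submodular} \cite{BLY} if for all $S,T\subseteq U$,
\begin{equation}\label{eq:ws}
|T|f(S)+|S|f(T)\ \ge\ |S\cap T|f(S\cup T)+|S\cup T|f(S\cap T).
\end{equation}
Later papers call these functions \emph{proportionally submodular}. They should not be confused with the functions of bounded submodularity ratio.

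Fix an integer $\gamma\ge1$. A \emph{$\gamma$-valuation} is a monotone non-negative function $f$ such that
\begin{equation}\label{eq:local}
f(b\mid S+a)\ \le\ f(b\mid S)+\frac{\gamma}{|S|}\bigl(f(a\mid S)+f(b\mid S)\bigr)
\end{equation}
for all non-empty $S$ and all distinct $a,b\notin S$. Applied to $S+a$ and $S+b$, inequality \eqref{eq:ws} is exactly \eqref{eq:local} with $\gamma=1$. So every monotone weakly submodular function is a $1$-valuation. Every non-negative monotone $\gamma$-meta-submodular function \cite{GSS} is a $\gamma$-valuation by definition. Throughout the paper,
\[
K=4^{\gamma+1}.
\]

An instance has a set $N=\{1,\dots,n\}$ of agents, with $\gamma$-valuations $v_i$ satisfying $v_i(\emptyset)=0$. An \emph{allocation} gives the agents disjoint bundles $A_1,\dots,A_n$. By monotonicity, leftover items can be given to anyone. The \emph{Nash social welfare} of an allocation is $(\prod_i v_i(A_i))^{1/n}$. The \emph{maximin share} of agent $i$ is
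\[
\MMS_i=\max_{(B_1,\dots,B_n)}\ \min_k v_i(B_k),
\]
where the maximum is over all allocations. For statements about running time, the valuations take integer values less than some $V$ and are given by value oracles. Polynomial time means polynomial in $n$, $m$ and $\log V$, for fixed $\gamma$. Given positive weights $w_i(j)$, a \emph{best matching} is an injection $\eta$ from agents to items that maximizes $\prod_i w_i(\eta(i))$. One can be found in polynomial time.

\section{Properties of Weakly Submodular Valuations}
\label{sec:props}

\subsection{Marginal Values}

Bounds like (a) and (b) below appear in \cite{SY,GSS}. We include a proof of the whole lemma.

\begin{lemma}\label{lem:basic}
Let $f$ be a $\gamma$-valuation, let $A,B,C\subseteq U$ with $C\neq\emptyset$, and let $j\in U$.
\begin{enumerate}
\item[(a)] $f(B\mid C)\le(1+|B|/|C|)^{2\gamma}\sum_{b\in B}f(b\mid C)$.
\item[(b)] $\sum_{b\in B}f(b\mid B-b)\le Kf(B)$.
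\item[(c)] If $|B|\ge2$, then $f(B)\le|B|^{2\gamma+1}f(\{a,b\})$ for some distinct $a,b\in B$.
\item[(d)] $f(C\cup A+j)\le(\gamma+2)(1+|A|/|C|)^{\gamma}\max\{f(C\cup A),f(C+j)\}$. If $|A|\le|C|$, the coefficient of the maximum is at most $K$.
\item[(e)] For every $\tau>0$, the function $\min\{f,\tau\}$ is a $\gamma$-valuation.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may assume that $B\cap C=\emptyset$. List $B$ in a uniformly random order $b_1,\dots,b_k$, and let $\delta_t$ be the expectation of $f(b_{t+1}\mid C\cup\{b_1,\dots,b_t\})$ for $0\le t<k$. Taking expectations in \eqref{eq:local} gives
\[
\delta_{t+1}\le\Bigl(1+\frac{2\gamma}{|C|+t}\Bigr)\delta_t\le\Bigl(\frac{|C|+t+1}{|C|+t}\Bigr)^{2\gamma}\delta_t .
\]
Now (a) follows, since $f(B\mid C)=\sum_t\delta_t$ and $k\delta_0=\sum_{b\in B}f(b\mid C)$.

Part (b) is trivial for $k\le1$. For $k\ge2$, the same argument with $\emptyset$ in place of $C$ shows that $\delta_t/t^{2\gamma}$ is non-increasing for $t\ge1$. Hence
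\[
f(B)\ge\delta_{k-1}\sum_{t=1}^{k-1}\Bigl(\frac t{k-1}\Bigr)^{2\gamma}\ge\frac{k-1}{2\gamma+1}\,\delta_{k-1}.
\]
The sum in (b) equals $k\delta_{k-1}$, so it is at most $(4\gamma+2)f(B)\le Kf(B)$. If $\phi$ is the largest value of a pair in $B$, then $\delta_1\le\phi$. So $f(B)\le\phi+\sum_{t=2}^{k-1}t^{2\gamma}\phi$, which gives (c).

For (d) we may assume that $A=\{a_1,\dots,a_k\}$ is disjoint from $C$ and that $j\notin C\cup A$. Let $S_t=C\cup\{a_1,\dots,a_t\}$. By \eqref{eq:local},
\[
f(j\mid S_{t+1})\le\Bigl(\frac{|C|+t+1}{|C|+t}\Bigr)^{\gamma}f(j\mid S_t)+\gamma f(a_{t+1}\mid S_t).
\]
Thus $f(j\mid C\cup A)\le(1+k/|C|)^\gamma\bigl(f(j\mid C)+\gamma f(A\mid C)\bigr)$. Adding $f(C\cup A)$ gives (d).

For (e), let $g=\min\{f,\tau\}$ and consider \eqref{eq:local} for $g$. If $f(S+a)\ge\tau$, the left side is zero. If $f(S+b)\ge\tau$, the left side is at most $\tau-g(S)=g(b\mid S)$. Otherwise, passing from $f$ to $g$ preserves the right side and does not increase the left side.
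\end{proof}

\subsection{Pairs of Items}

For distinct items write $d_i(a,b)=v_i(\{a,b\})$. Lemma~\ref{lem:basic}(d) with $C=\{z\}$ gives, for distinct $a,b,z$,
\begin{equation}\label{eq:triangle}
d_i(a,b)\le K\max\{d_i(a,z),d_i(z,b)\}.
\end{equation}
By repeated halving, any distinct items $a_0,\dots,a_l$ with $1\le l\le2^h$ satisfy
\begin{equation}\label{eq:chain}
d_i(a_0,a_l)\le K^h\max_{1\le s\le l}d_i(a_{s-1},a_s).
\end{equation}
We call $z\ne a$ a \emph{$\theta$-partner} of $a$ for agent $i$ if $d_i(a,z)\ge\theta$.

\begin{lemma}\label{lem:half}
If $a,b\in T$ are distinct and $d_i(a,b)\ge K\theta$, then one of them has at least $|T|/2$ $\theta$-partners in $T$ for agent $i$.
\end{lemma}

\begin{proof}
The items $a$ and $b$ are partners of each other. By \eqref{eq:triangle}, every other item of $T$ is a partner of at least one of them.
\end{proof}

The next lemma is what allows an agent who needs a pair to reserve only one item. The pair that she finally receives need not contain that item.

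\begin{lemma}[Pairing lemma]\label{lem:pairing}
Consider agents $1,\dots,k$, a set $T$ of at least $2k$ items, and distinct items $u_1,\dots,u_k\in T$. Suppose that $u_i$ has at least $k$ $\theta_i$-partners in $T$ for agent $i$, where $\theta_i>0$. Then in polynomial time we can give the agents disjoint pairs from $T$ so that each agent $i$ has value at least $\theta_i/K^4$.
\end{lemma}

\begin{proof}
Let $\ell=|T|$. Let $G_i$ be the graph on $T$ that joins $a$ and $b$ when $d_i(a,b)<\theta_i/K^4$. By \eqref{eq:chain}, every $\theta_i$-partner of $u_i$ is at distance more than $16$ (possibly infinite) from $u_i$ in $G_i$.

We will choose $h_i\in\{1,\dots,15\}$, and agent $i$ will not use the layer $D_i$ of items at distance exactly $h_i$ from $u_i$. She has two slots. Her \emph{inner} slot accepts the items at distance less than $h_i$, among them $u_i$. Her \emph{outer} slot accepts the items at distance more than $h_i$, of which there are at least $k$. An inner item and an outer item are not adjacent in $G_i$, so together they are worth at least $\theta_i/K^4$. It therefore suffices to match all $2k$ slots to distinct items.

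We choose the layers one agent at a time. Let $\nu(z)$ be the number of layers chosen so far that contain $z$, and let $\Psi=\sum_{z\in T}16^{\nu(z)}$. Give $z$ the weight $1/\ell+16^{\nu(z)}/\Psi$. The weights sum to $2$, so one of the next agent's $15$ layers has weight at most $2/15$, and we choose it. Then $|D_i|\le2\ell/15$, and $\Psi$ at most triples. At the end, every item satisfies
\[
16^{\nu(z)}\le\ell\cdot3^{\ell/2}\le2^{2\ell/3}\cdot2^{4\ell/5},\qquad\text{and so}\qquad\nu(z)\le11\ell/30 .
\]

We now check Hall's condition for a set $\mathcal S$ of slots. Let $N'$ be the set of agents with both slots in $\mathcal S$, so that $|\mathcal S|\le k+|N'|$. Suppose first that $N'=\emptyset$. If $\mathcal S$ contains an outer slot, it has at least $k\ge|\mathcal S|$ neighbors. If it does not, the items $u_i$ supply $|\mathcal S|$ neighbors. Now suppose that $N'\ne\emptyset$. Every item outside $I=\bigcap_{i\in N'}D_i$ is a neighbor of $\mathcal S$. If $I=\emptyset$ we are done, as $\ell\ge2k$. Otherwise $|N'|\le11\ell/30$ and $|I|\le4\ell/30$, so $|\mathcal S|+|I|\le k+\ell/2\le\ell$.
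\end{proof}

\subsection{A Limit on What Can Be Guaranteed}

Submodular agents can always be given $10/27$ of their maximin shares \cite{BF}. Some further loss is unavoidable in our setting.

\begin{proposition}\label{prop:quarter}
There are two monotone weakly submodular valuations for which every allocation gives some agent at most $1/4$ of her maximin share.
\end{proposition}

\begin{proof}
Let $U=\{1,2,3,4\}$. Both agents value sets of at most one item at $0$, and sets of at least three items at $4$. The first agent values $\{1,2\}$ and $\{3,4\}$ at $4$, and the second values $\{1,3\}$ and $\{2,4\}$ at $4$. Each values her other pairs at $1$. Both shares are $4$, and the agents cannot both receive value more than $1$.

Inequality \eqref{eq:ws} is trivial for nested or disjoint sets. For the other sets, if $|S\cap T|=1$, its left side is at least $4$ and its right side is $4$. If $|S\cap T|=2$, its left side is $24$ and its right side is at most $24$.
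\end{proof}

\section{Related Work}
\label{sec:related}

For submodular valuations, constant fractions of the maximin share were obtained by Barman and Krishnamurthy \cite{BK} and by Ghodsi et al.\ \cite{Ghodsi}, and improved by Ben Uziahu and Feige \cite{BF}. A recent preprint \cite{Subadd} shows that a fraction $1/8$ can be guaranteed for subadditive valuations. Li and Vondr\'ak \cite{LV} gave the first constant approximation of the Nash social welfare for submodular valuations. Garg et al.\ \cite{GHLVV} obtained the ratio $4+\eps$, and Bei et al.\ \cite{Bei} sharpened their analysis to $3.56+\eps$. For subadditive valuations a constant ratio is possible with demand queries \cite{DLRV}, but not with polynomially many value queries \cite{BBKS}. These results do not apply to dispersion, even after a monotone rescaling of values, because a union of two worthless sets can be valuable.

The other models of complementarity discussed in \cite{BLY} behave very differently. Give each agent a list of pairs, and let her value a set by the number of listed pairs that it contains. Such valuations are in MPH-2. The lists $\{12,34\}$ and $\{13,24\}$ give the standard example in which both maximin shares are positive but one agent must get value zero. Here the supermodular degree is $1$. With at most three pairs per agent, the supermodular degree is at most $3$. Deciding whether the optimal Nash social welfare is positive then includes bounded three-dimensional matching, which is NP-complete \cite{GJ}. Pyne et al.\ \cite{PVYZ} prove negative results of a similar kind for another class of valuations with complements.

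Borodin, L\^e and Ye propose to reduce the maximization of the sum of the agents' values to their matroid problem \cite[Corollary 3.13]{BLY}. That reduction extends each valuation by elements on which it does not depend, and this need not preserve \eqref{eq:ws}. For example, the indicator of $|S|\ge2$ on two items is weakly submodular, but it ceases to be so when an irrelevant third item is added. We do not use the reduction.

Several of our tools come from earlier work. Section~\ref{sec:mms} uses the removal of large items and the local search on truncated valuations of \cite{Ghodsi}. Section~\ref{sec:many} follows the scheme of matching, local search and rematching in \cite{GHLVV}, including its use of marginal prices and alternating paths. Section~\ref{sec:few} uses the robust single linkage construction from clustering \cite{CD}, the representation of trees by $2\times2$ minors \cite{SS}, and the determinant method for exact matching problems \cite{MVV,CGM}. Lemma~\ref{lem:pairing} is a rainbow matching statement in the spirit of Joos and Kim \cite{JK}. They assume that every vertex has large degree, whereas we assume this for one vertex per agent and use \eqref{eq:triangle}.

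\section{Maximin Share Allocations}
\label{sec:mms}

\begin{theorem}\label{thm:mms}
For every integer $\gamma\ge1$ there is a constant $c=2^{-O(\gamma^2)}$ with the following property. Every instance with $\gamma$-valuations, and in particular every instance with monotone weakly submodular valuations, has an allocation with $v_i(A_i)\ge c\cdot\MMS_i$ for all $i$. For integer valuations, an allocation with $v_i(A_i)\ge(c/2)\MMS_i$ for all $i$ can be found in deterministic polynomial time using value queries.
\end{theorem}

The algorithm is given a positive target $\mu_i$ for each agent. Call agent $i$ \emph{modest} if $\mu_i\le\MMS_i$. We show how to give every modest agent value at least $c\mu_i$, without knowing who is modest. We divide $v_i$ by $\mu_i$, so that a modest agent has $n$ disjoint bundles of value at least $1$. The constants are
\[
\eps=\frac1{32K^4},\qquad\tau=\frac1{9K(1+1/\eps)^{2\gamma}},\qquad L=\frac{2K}{\eps},\qquad c=\min\Bigl\{\eps\tau,\ \frac1{K^5L^{2\gamma+1}}\Bigr\}.
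\]

The algorithm maintains a set of \emph{active} agents and a \emph{pool} of items. When an agent \emph{reserves} an item, she becomes inactive and the item leaves the pool. We write $W_r$ for the pool at \emph{stage} $r$, the moment when $r$ agents are active.

The number $\Delta$ is set in Step 1 below, and it satisfies $\Delta\le|W_r|$ for every $r$. An integer $s$ is \emph{admissible} at stage $r\ge1$ if $1\le s\le8\eps\Delta/r$. For each admissible $s$ we fix $q=\lfloor|W_r|/s\rfloor$ disjoint \emph{blocks} of size $s$ in $W_r$. Note that
\begin{equation}\label{eq:blocks}
qs\ge\Delta/2\qquad\text{and}\qquad q\ge r/(16\eps).
\end{equation}
An item $j\in W_r$ is an \emph{$s$-claim} of agent $i$ if at least half of these blocks $P$ satisfy
\begin{equation}\label{eq:claim}
v_i(P)<\tau/K^2\qquad\text{and}\qquad v_i(P+j)\ge\tau/K.
\end{equation}
We call such blocks the \emph{witnesses} of the claim.

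\medskip
\noindent{\sc Allocation for Given Targets}
\begin{enumerate}
\item \emph{Single items.} While some agent values some item at $c$ or more, give it to her and delete both. From now on $U$, $m$ and $n$ refer to what remains. If $n=0$ or $m<2n$, stop. Set $\Delta=m-2n$, make all agents active, and let the pool be $U$.

\item \emph{Reservations for pairs.} While an active agent $i$ values some pair in the pool at $K^5c$ or more, she reserves an item $u_i$ of that pair that has at least $m/2$ $(K^4c)$-partners in $U$. Lemma~\ref{lem:half} provides one. Let $r_0$ be the number of agents who remain active.

\item \emph{Reservations for claims.} For $r=r_0,r_0-1,\dots,1$, let $\sigma_r$ be the least admissible $s$ for which an active agent has an $s$-claim, or $\infty$ if there is none. If $\sigma_{r_0}+\dots+\sigma_r\le8\eps\Delta$, one such agent reserves the claimed item. Otherwise leave the loop. Let $r_1$ be the number of agents who remain active.

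\item \emph{Local search} (if $r_1\ge1$). Let $f_i=\min\{v_i,\tau\}$. The active agents hold disjoint sets $A_i\subseteq W_{r_1}$, which are initially empty. A \emph{swap} exchanges an item of one set with an item of another set, or with an unassigned item of $W_{r_1}$.
\begin{enumerate}
\item While some swap increases $\sum_if_i(A_i)$ by more than $c/m$, perform it.
\item If an active agent has $v_i(A_i)<c$ and $|A_i|+1\le8\eps\Delta/r_1$, add an unassigned item of $W_{r_1}$ to $A_i$ and return to (a). Otherwise give each active agent her set.
\end{enumerate}

\item \emph{Companions.} In turn, each agent who reserved an item in Step 3 chooses a witness in which at least half of the items are free, that is, neither reserved nor given away. She receives its free items and her reserved item.

\item \emph{Pairs.} Apply Lemma~\ref{lem:pairing} to the agents of Step 2 and the items not yet given away.
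\end{enumerate}

Each deletion in Step 1 destroys at most one bundle of any remaining agent. So after Step 1 every remaining modest agent has $n$ disjoint bundles of value at least $1$, and we fix these. Each has at least two items, so no modest agent remains if $m<2n$. A reservation also removes one agent and one item. Hence at stage $r$ an active modest agent has at least $r$ of her bundles inside $W_r$.

Before proving the theorem, we prove two lemmas about the agents of Step 4. The first says that each modest one had, at some stage, no claim at a scale that suits her bundles.

\begin{lemma}\label{lem:scale}
Let $i$ be a modest agent who is active in Step 4. There are a stage $r$ with $r_1\le r\le r_0$ and an integer $s\ge2K$, admissible at stage $r$, such that
\begin{enumerate}
\item[(i)] agent $i$ has no $s$-claim at stage $r$, and
\item[(ii)] at least $r/2$ of her bundles lie in $W_r$ and have size at most $s/\eps$.
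\end{enumerate}
\end{lemma}

\begin{proof}
Take $r_0$ of her bundles inside $W_{r_0}$, with sizes $b_1\ge\dots\ge b_{r_0}$. They contain no pair of value $K^5c$ or more. So each has size at least $L$, by Lemma~\ref{lem:basic}(c). Her other $n-r_0$ bundles have at least two items each, and hence $Lr_0\le\sum_kb_k\le\Delta+2r_0$. As $L\ge4$, this gives $2r_0\le\Delta$ and $\sum_kb_k\le2\Delta$.

Put $s_r=\lceil\eps b_{\lceil r/2\rceil}\rceil$ for $1\le r\le r_0$. Then
\[
2K\le s_r\le2\eps b_{\lceil r/2\rceil}\le8\eps\Delta/r
\qquad\text{and}\qquad
\sum_{r=1}^{r_0}s_r\le4\eps\sum_kb_k\le8\eps\Delta .
\]
Step 3 ended because $\sum_{r=r_1}^{r_0}\sigma_r>8\eps\Delta$. So $s_r<\sigma_r$ for some $r\ge r_1$, and (i) holds with $s=s_r$. At least $r$ of the $r_0$ bundles lie in $W_r$, and fewer than $r/2$ of them are larger than $b_{\lceil r/2\rceil}\le s/\eps$. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:swap}
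Let $i$, $r$ and $s$ be as in Lemma~\ref{lem:scale}. Whenever Step 4(a) ends with $|A_i|=s$, we have $v_i(A_i)\ge c$.
\end{lemma}

\begin{proof}
Suppose that $v_i(A_i)<c$. We put prices on $W_r$. An item $j\in A_k$ has price $p_j=f_k(j\mid A_k-j)$. An unassigned item of $W_{r_1}$ has price $0$, and an item of $W_r\setminus W_{r_1}$ has price $\tau$. By Lemma~\ref{lem:basic}(b) and (e),
\[
p(W_r)\le K\tau r_1+\tau(r-r_1)\le K\tau r .
\]
We first show that
\begin{equation}\label{eq:gain}
f_i(j\mid A_i)\le2p_j+3Kc/s\qquad\text{for all }j\in W_r .
\end{equation}
This is clear unless $j\in W_{r_1}\setminus A_i$. In that case let $g=f_i(j\mid A_i)$. By Lemma~\ref{lem:basic}(b), there is $j'\in A_i$ whose removal from $A_i+j$ lowers $f_i$ by at most $K(c+g)/s$. Swapping $j$ and $j'$ costs the owner of $j$, if any, at most $p_j$. Since this swap was not performed, $g-K(c+g)/s-p_j\le c/m$. As $2K\le s\le m$, inequality \eqref{eq:gain} follows.

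Next consider the $q$ blocks of size $s$ at stage $r$. By \eqref{eq:blocks}, at least half of them have price at most $2K\tau r/q\le32\eps K\tau$. For each such block $P$, Lemma~\ref{lem:basic}(a) and \eqref{eq:gain} give
\[
f_i(A_i\cup P)\le c+4^\gamma(64\eps K\tau+3Kc)\le16\eps K^2\tau+K^2c\le17\eps K^2\tau<\tau/K^2 .
\]
Thus $v_i(P)\le v_i(A_i\cup P)<\tau/K^2$. Suppose that some $j\in W_r$ has $v_i(A_i+j)\ge\tau$. Then Lemma~\ref{lem:basic}(d), with $C=P$ and $A=A_i$, gives $v_i(P+j)\ge\tau/K$ for all these blocks. So $j$ is an $s$-claim, contrary to Lemma~\ref{lem:scale}(i). Therefore $v_i(A_i+j)<\tau$ for all $j\in W_r$, and \eqref{eq:gain} holds with $v_i$ in place of $f_i$.

Finally, one of the bundles $B$ in Lemma~\ref{lem:scale}(ii) has $p(B)\le2K\tau$. Lemma~\ref{lem:basic}(a), now applied to $v_i$, gives
\[
1\le v_i(A_i\cup B)\le c+(1+1/\eps)^{2\gamma}\bigl(4K\tau+3Kc/\eps\bigr)\le8K\tau(1+1/\eps)^{2\gamma}=\frac89,
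\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
We check that Steps 4, 5 and 6 can be carried out, and that they give value at least $c$ to every modest agent not served in Step 1.

Step 4 uses at most $8\eps\Delta\le|W_{r_1}|$ items. Its objective never decreases and is at most $n\tau$, so there are at most $nm\tau/c$ swaps. Let $i$ be a modest active agent and let $s$ be as in Lemma~\ref{lem:scale}. By Lemma~\ref{lem:swap}, her set never grows beyond size $s$, and she has value at least $c$ if it ends at size $s$. If it ends at a smaller size, then $|A_i|+1\le s\le8\eps\Delta/r_1$, and the stopping rule shows that $v_i(A_i)\ge c$.

In Step 5, consider an agent $i$ who reserved $j$ at stage $r$. By \eqref{eq:blocks}, her witnesses cover at least $\Delta/4$ items of $W_r$. At most $r$ items of $W_r$ are reserved, and $r\le8\eps\Delta$ because $\sigma_r$ is admissible. Steps 4 and 5 each give away at most $8\eps\Delta$ unreserved items. So at most $24\eps\Delta\le\Delta/8$ items of $W_r$ are not free. Hence some witness $P$ has a set $C$ of free items with $|C|\ge|P|/2$. By \eqref{eq:claim} and Lemma~\ref{lem:basic}(d),
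\[
\tau/K\le v_i(P+j)\le K\max\{v_i(P),v_i(C+j)\}.
\]
Since $v_i(P)<\tau/K^2$, she receives $v_i(C+j)\ge\tau/K^2\ge c$.

Step 6 concerns $k=n-r_0$ agents. Steps 4 and 5 gave away at most $r_0+16\eps\Delta\le r_0+\Delta/2$ items, and none of them is an item $u_i$. At least $m-r_0-\Delta/2\ge2k$ items remain. Each $u_i$ keeps at least $m/2-r_0-\Delta/2=k$ of its $(K^4c)$-partners. So Lemma~\ref{lem:pairing} applies and gives each of these agents value at least $c$.

For the existence statement, take $\mu_i=\MMS_i$, or any positive target if the share is zero. For the algorithm, start with $\mu_i=V$ for all $i$. Whenever an agent with $\mu_i\ge1$ receives less than $c\mu_i$ in her original valuation, halve her target and run the procedure again. Such an agent was not modest, so $\mu_i\ge\MMS_i/2$ holds throughout. The process ends after $O(n\log(2V))$ runs. Then every agent either has value at least $c\mu_i\ge(c/2)\MMS_i$, or satisfies $\MMS_i<\mu_i<1$, in which case her share is zero.
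\end{proof}

\section{Nash Social Welfare Maximization}
\label{sec:nsw}

\begin{theorem}\label{thm:nsw}
For every integer $\gamma\ge1$, the Nash social welfare of an instance with integer $\gamma$-valuations can be approximated within a factor $2^{O(\gamma^2)}$ in polynomial time using value queries. In particular, the factor is an absolute constant for monotone weakly submodular valuations. The algorithm is deterministic unless $n<m<2n$, when it succeeds with probability at least $1-2^{-m}$.
\end{theorem}

In the next three subsections we assume that all values, including $v_i(\emptyset)$, are positive integers. We remove this assumption at the end. We fix a partition $O_1,\dots,O_n$ of $U$ into non-empty bundles, which the algorithms do not know. An allocation \emph{has ratio} $\alpha$ if $\prod_iv_i(O_i)\le\alpha^n\prod_iv_i(A_i)$.

\subsection{A Moderate Number of Items}

\begin{lemma}\label{lem:moderate}
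If $m\ge2n$, an allocation with ratio $K^5(m/n)^{2\gamma+1}$ can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Let $w_i(a)$ be the $n$th largest of the numbers $d_i(a,z)$ with $z\ne a$, and find a best matching $\eta$. Lemma~\ref{lem:pairing} gives each agent value at least $w_i(\eta(i))/K^4$.

Each $O_i$ contains an item $a_i$ with $v_i(O_i)\le K|O_i|^{2\gamma+1}w_i(a_i)$. This follows from monotonicity if $|O_i|=1$, and from Lemmas~\ref{lem:basic}(c) and~\ref{lem:half} otherwise. The items $a_i$ are distinct, so $\prod_iw_i(a_i)\le\prod_iw_i(\eta(i))$. Finally, $\prod_i|O_i|\le(m/n)^n$ by the AM--GM inequality.
\end{proof}

\subsection{Many Items}
\label{sec:many}

Suppose that $m\ge17Kn$. We change the algorithm of \cite{GHLVV} in two ways. The first matching judges an item by its median value together with a block of companions. The local search rewards the size of a bundle as well as its value.

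\medskip
\noindent{\sc Median Matching and Local Search}
\begin{enumerate}
\item Fix $q=16Kn+1$ disjoint blocks of $s=\lfloor m/q\rfloor$ items each. Let $w_i(j)$ be the median of $v_i(P+j)$ over these blocks $P$. Find a best matching $\eta$, and let $H=\eta(N)$.
\item Start with any partition $R_1,\dots,R_n$ of $U\setminus H$. While moving one item multiplies $\prod_i(|R_i|+1)v_i(R_i)$ by more than $1+1/m$, move it.
\item Find a bijection $\psi:N\to H$ that maximizes $\prod_iv_i(R_i+\psi(i))$, and give $R_i+\psi(i)$ to agent $i$.
\end{enumerate}

The objective in Step 2 lies between $1$ and $((m+1)V)^n$, so the running time is polynomial. We define prices from the final partition. Let $p_j=1$ for $j\in H$. For $j\in R_k$ let $p_j=\ell_j+1/m$, where
\[
\ell_j=1-\frac{|R_k|\,v_k(R_k-j)}{(|R_k|+1)\,v_k(R_k)}\le\frac1{|R_k|+1}+\frac{v_k(j\mid R_k-j)}{v_k(R_k)} .
\]
By Lemma~\ref{lem:basic}(b), $p(U)\le n+(K+1)n+1\le2Kn$. If $j\notin R_i$ and $p_j\le1/2$, then $j\notin H$, and the stopping rule gives
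\[
\Bigl(1+\frac1{|R_i|+1}\Bigr)\Bigl(1+\frac{v_i(j\mid R_i)}{v_i(R_i)}\Bigr)\le\frac{1+1/m}{1-\ell_j}\le1+2p_j .
\]
So every such item satisfies
\begin{equation}\label{eq:price}
\frac1{|R_i|+1}\le2p_j\qquad\text{and}\qquad v_i(j\mid R_i)\le2p_j\,v_i(R_i).
\end{equation}

The medians were computed before the sets $R_i$ were known. The next lemma shows that they nevertheless predict the value of $R_i+j$.

\begin{lemma}\label{lem:median}
For every agent $i$ and item $j$, we have $|R_i|\ge s$ and
\[
w_i(j)/K^2\ \le\ v_i(R_i+j)\ \le\ K^2(1+|R_i|/s)^\gamma\max\{v_i(R_i),w_i(j)\}.
\]
\end{lemma}

\begin{proof}
Call a block \emph{cheap} if its price is at most $1/4$. Fewer than $8Kn$ blocks are not cheap. Sum the first inequality of \eqref{eq:price} over the items of two cheap blocks that lie outside $R_i$. This gives $2s-|R_i|\le|R_i|+1$, so $|R_i|\ge s$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:price}, every cheap block $P$ then satisfies
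\[
v_i(R_i\cup P)\le(1+4^\gamma/2)\,v_i(R_i)\le Kv_i(R_i).
\]
At least $8Kn+1$ blocks have $v_i(P+j)\ge w_i(j)$, so one of these is cheap. Lemma~\ref{lem:basic}(d) with $C=R_i$ and $A=P$ gives the lower bound. Likewise, some cheap block has $v_i(P+j)\le w_i(j)$. Lemma~\ref{lem:basic}(d) with $C=P$ and $A=R_i$ gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:rematch}
Every set $N'\subseteq N$ has a best matching into $U$, for the weights $w_i(j)$, that uses only items of $H$.
\end{lemma}

\begin{proof}
Take a best matching $\psi$ of $N'$ that agrees with $\eta$ on as many agents as possible, and suppose that $\psi(i_1)\notin H$. Define $i_2,i_3,\dots$ by $\psi(i_{a+1})=\eta(i_a)$ for as long as possible. These agents are distinct, and the last one has $\eta(i_l)\notin\psi(N')$. Exchanging the values of $\psi$ and $\eta$ on $i_1,\dots,i_l$ leaves both maps injective. The exchange cannot improve $\eta$, so it does not worsen $\psi$. But it makes $\psi$ agree with the original $\eta$ on more agents, which is a contradiction.
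\end{proof}

\begin{lemma}\label{lem:many}
If $m\ge17Kn$, the algorithm finds an allocation with ratio $K^4(1+34K)^{3\gamma}(1+4K)$.
\end{lemma}

\begin{proof}
Let $a_i$ maximize $w_i$ over $O_i$, and let $y_i=\max\{v_i(R_i),w_i(a_i)\}$. Every $j\in O_i\setminus R_i$ satisfies
\[
v_i(j\mid R_i)\le2p_j\,K^2(1+|R_i|/s)^\gamma\,y_i .
\]
This follows from \eqref{eq:price} if $p_j\le1/2$, and from Lemma~\ref{lem:median} if $p_j>1/2$. By Lemma~\ref{lem:basic}(a),
\[
v_i(O_i)\le v_i(R_i\cup O_i)\le K^2\,(1+|O_i|/s)^{2\gamma}\,(1+|R_i|/s)^\gamma\,\bigl(1+2p(O_i)\bigr)\,y_i .
\]
We have $m/s\le2q\le34Kn$ and $p(U)\le2Kn$. Applying the AM--GM inequality to each of the three factors in parentheses gives
\[
\prod_iv_i(O_i)\le\bigl(K^2(1+34K)^{3\gamma}(1+4K)\bigr)^n\prod_iy_i .
\]
Let $N'$ be the set of agents with $w_i(a_i)>v_i(R_i)$. The items $a_i$ are distinct, so Lemma~\ref{lem:rematch} gives an injection $\psi:N'\to H$ with $\prod_{i\in N'}w_i(\psi(i))\ge\prod_{i\in N'}y_i$. Extend it to a bijection from $N$ to $H$. By Lemma~\ref{lem:median}, $\prod_iv_i(R_i+\psi(i))\ge K^{-2n}\prod_iy_i$, and Step 3 does at least as well.
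\end{proof}

\subsection{Fewer Than Two Items per Agent}
\label{sec:few}

Suppose that $m=n+t$ with $1\le t<n$. Call an allocation \emph{lean} if $t$ agents receive two items each and the others receive one. The difficulty is that we do not know which $2t$ items will be available as partners. We replace each $d_i$ by an ultrametric that works for every choice of these items.

Let $\rho_i(a)$ be the $t$th smallest of the numbers $d_i(a,z)$ with $z\ne a$. The \emph{height} of a path $a_0,\dots,a_l$ of distinct items is the largest of all the numbers $d_i(a_{s-1},a_s)$ and $\rho_i(a_s)$, including $\rho_i(a_0)$. For $a\neq b$, let $\hat d_i(a,b)$ be the least height of a path from $a$ to $b$. This is a bottleneck path value, so it can be computed in polynomial time. For distinct $a,b,z$,
\begin{equation}\label{eq:ultra}
\hat d_i(a,b)\le\max\{\hat d_i(a,z),\hat d_i(z,b)\}.
\end{equation}

\begin{lemma}\label{lem:ultra}
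Let $a\ne b$ and let $\theta=\hat d_i(a,b)$.
\begin{enumerate}
\item[(i)] $d_i(a,b)\le K^{4m/t}\,\theta$.
\item[(ii)] In every set $T$ of $2t$ items that contains $a$ and $b$, one of them has at least $t$ $(\theta/K)$-partners for agent $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ join two items when their $d_i$-value is at most $\theta$. Let $G'$ be the graph on $\{z:\rho_i(z)\le\theta\}$ that joins two items when their closed neighborhoods in $G$ meet. These neighborhoods have more than $t$ items each. The items $a$ and $b$ are connected in $G'$. On a shortest path between them, the vertices in even positions have pairwise disjoint neighborhoods, so the path has at most $2m/t$ edges. Hence $G$ has a path from $a$ to $b$ with at most $4m/t$ edges, and \eqref{eq:chain} gives (i).

For (ii), the path with one edge shows that $\theta\le\max\{d_i(a,b),\rho_i(a),\rho_i(b)\}$. If $d_i(a,b)\ge\theta$, use Lemma~\ref{lem:half}. If $\rho_i(a)\ge\theta$, at most $t-1$ of the other $2t-1$ items of $T$ fail to be $\theta$-partners of $a$. The case of $b$ is symmetric.
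\end{proof}

Let $e_i(\{a\})=\lfloor\log_2v_i(\{a\})\rfloor$ and $e_i(\{a,b\})=\lfloor\log_2\hat d_i(a,b)\rfloor$. These are integers between $0$ and $E=\lfloor\log_2V\rfloor$. The \emph{score} of a lean allocation is $\sum_ie_i(A_i)$. To optimize it with a determinant, we would like an agent to have one row or two, according to the size of her bundle. We achieve this with $t$ common rows, which can act as the second rows of any $t$ agents.

\begin{lemma}\label{lem:det}
In polynomial time, with probability at least $1-2^{-m}$, we can find the single-item bundles, and their owners, of some lean allocation of maximum score.
\end{lemma}

\begin{proof}
For $0\le h\le E$, the relation ``$a=b$ or $e_i(\{a,b\})<h$'' is an equivalence, by \eqref{eq:ultra}. Number its classes. Let $\lambda_{ia}(x)$ be the polynomial whose coefficient of $x^h$ is the number of the class containing $a$. For $a\ne b$, the polynomial $\lambda_{ia}-\lambda_{ib}$ then has degree exactly $e_i(\{a,b\})$.

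Let $\Gamma$ be a $t\times m$ matrix of indeterminates, and let $\zeta_i$ be the row vector $(1,i,\dots,i^{t-1})\,\Gamma$. Let $M$ be the $m\times m$ matrix whose first $t$ rows are $\Gamma$ and which has, for each agent $i$, one more row with entries
\[
g_{ia}\,x^{e_i(\{a\})}+y\,\zeta_{ia}\,\lambda_{ia}(x)\qquad(a\in U).
\]
Here $y$ and the $g_{ia}$ are further indeterminates. Let $D$ be the coefficient of $y^t$ in $\det M$. We claim that the degree of $D$ in $x$ is the maximum score.

By linearity in the rows, $D=\sum_{|N'|=t}D_{N'}$. In the determinant $D_{N'}$, the agents of $N'$ have the rows $(\zeta_{ia}\lambda_{ia})_a$ and the others have the rows $(g_{ia}x^{e_i(\{a\})})_a$. The $g$-variables in a monomial of $D_{N'}$ determine $N'$, so different summands do not cancel.

Fix $N'$. The rows $\zeta_i$ with $i\in N'$ are obtained from $\Gamma$ by multiplying by an invertible Vandermonde matrix. So replacing the first $t$ rows by these rows multiplies $D_{N'}$ by a non-zero constant. For the same reason, we may regard the $\zeta_{ia}$ with $i\in N'$ as independent indeterminates. Each agent of $N'$ now has two rows, and Laplace expansion gives
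\[
\sum\ \pm\prod_{i:\ A_i=\{a,b\}}\zeta_{ia}\zeta_{ib}\,(\lambda_{ia}-\lambda_{ib})\prod_{i:\ A_i=\{a\}}g_{ia}\,x^{e_i(\{a\})},
\]
where the sum is over the lean allocations in which the agents of $N'$ receive the pairs. Different allocations have different monomials in $\zeta$ and $g$. The degree in $x$ of each term is its score. This proves the claim. The same argument shows that setting $g_{ia}=0$ has exactly the effect of forbidding $A_i=\{a\}$.

To compute the degree, we substitute random integers for $\Gamma$ and $g$, and interpolate the determinant as a polynomial in $x$ and $y$. Its degrees in these are at most $nE$ and $n$. The leading coefficient of $D$ in $x$ has total degree $m$. So by the Schwartz--Zippel lemma \cite{Schwartz}, integers from a range of size $2^mm(nm+1)$ give error probability at most $2^{-m}/(nm+1)$.

We now go through all pairs $(i,a)$, and permanently set $g_{ia}=0$ whenever this leaves the degree unchanged. Suppose that all $nm+1$ degree computations are correct. Then some allocation of maximum score is never forbidden. Its single-item bundles are among the surviving pairs. It uses every surviving pair, since otherwise that pair would have been eliminated.
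\end{proof}

\begin{lemma}\label{lem:few}
If $n<m<2n$, an allocation with ratio $K^{14}$ can be found in polynomial time with probability at least $1-2^{-m}$.
\end{lemma}

\begin{proof}
Let $F$ be the maximum score. Give out the single items found by Lemma~\ref{lem:det}. This leaves $t$ agents and a set $T$ of $2t$ items. Let $w_i(a)$ be the $t$th largest of the numbers $d_i(a,z)$ with $z\in T-a$. Find a best matching of these agents into $T$, and apply Lemma~\ref{lem:pairing}. By Lemma~\ref{lem:ultra}(ii), the pair $\{a,b\}$ of agent $i$ in the allocation of score $F$ contains an item of weight at least $\hat d_i(a,b)/K$. So the product of all values in our allocation is at least $K^{-5t}\,2^F$.

For comparison, reduce each $O_i$ with at least two items to its best pair. Give the discarded items to distinct agents who hold one item, which is possible because $m<2n$. The result $O'$ is lean. By Lemma~\ref{lem:basic}(c) and the AM--GM inequality, $\prod_iv_i(O_i)\le2^{(2\gamma+1)n}\prod_iv_i(O_i')$. Since $O'$ has only $t$ pairs, Lemma~\ref{lem:ultra}(i) gives $\prod_iv_i(O'_i)\le K^{4m}\,2^{n+F}$. The ratio is therefore at most $2^{2\gamma+2}K^8K^5=K^{14}$.
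\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nsw}]
If the optimum is zero, any allocation will do. Otherwise $m\ge n$, and we let $O$ be an optimal partition, all of whose bundles are non-empty. For positive valuations we use a best matching of single items if $m=n$, Lemma~\ref{lem:few} if $n<m<2n$, Lemma~\ref{lem:moderate} if $2n\le m<17Kn$, and Lemma~\ref{lem:many} otherwise. In every case the ratio is at most some integer $\alpha=2^{O(\gamma^2)}$.

We apply this to the positive $\gamma$-valuations $v_i'=Qv_i+1$, where $Q=(2\alpha V)^n$. The resulting allocation has $\prod_iv'_i(A_i)\ge(Q/\alpha)^n\prod_iv_i(O_i)\ge(Q/\alpha)^n$. If some $v_i(A_i)$ were zero, this product would be at most $(QV)^{n-1}<(Q/\alpha)^n$. Hence $v_i'(A_i)\le2Qv_i(A_i)$ for all $i$, and the allocation is a $2\alpha$-approximation for the original valuations.
\end{proof}

The use of algebra for $n<m<2n$ has an explanation. The \emph{bipartite exact matching} problem asks whether a bipartite graph with red and blue edges has a perfect matching with exactly $t$ red edges. For decades its only known polynomial time algorithms were randomized and algebraic \cite{MVV}. A deterministic one was announced recently \cite{Du}.

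\begin{proposition}
For every constant $\alpha$, bipartite exact matching reduces in deterministic polynomial time to $\alpha$-approximating the Nash social welfare for monotone weakly submodular valuations with $n<m<2n$.
\end{proposition}

\begin{proof}
Let the two sides of the graph be $n$ agents and $n$ items. The cases $t=0$ and $t=n$ are ordinary matching problems, so assume that $1\le t<n$. Add $t$ isolated items, and take an integer $Q>\alpha^n$. Let $(a_{ij},b_{ij})$ be $(Q,Q)$ for a blue edge, $(1,Q^2)$ for a red edge, and $(0,0)$ for a non-edge. Put $v_i(\{j\})=a_{ij}$, and put $v_i(S)=\max_{j\in S}b_{ij}$ for $|S|\ge2$.

Thus $v_i$ is obtained from a monotone submodular function by lowering its values on singletons. Monotone submodular functions satisfy \eqref{eq:ws} by \cite[Proposition 3.1]{BLY}. Lowering singletons preserves \eqref{eq:ws}, since in every non-trivial case $S$ and $T$ have at least two items.

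An allocation with positive Nash social welfare induces a perfect matching of the graph. If this matching has $k$ red edges, the best placement of the isolated items gives the product $Q^{n-k+2\min\{k,t\}}=Q^{n+t-|k-t|}$. All positive products are powers of $Q$, so an $\alpha$-approximation is optimal. Its product is $Q^{n+t}$ exactly when the required matching exists.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

For equally entitled agents, monotone weakly submodular valuations retain both of the main constant factor guarantees of fair division with submodular valuations. This separates them from bounded supermodular degree and from the MPH hierarchy above its first level.

The most immediate problem is to find reasonable constants. Proposition~\ref{prop:quarter} limits the maximin share guarantee to $1/4$, which is very far from what we prove. We also do not know the correct dependence on $\gamma$, or whether the algorithm for $n<m<2n$ can be made deterministic. Finally, our arguments use equal entitlements. We leave open whether the weighted Nash social welfare, and shares for unequal entitlements, admit constant approximations for this class.

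\end{document}
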